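\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ACal}{\mathcal{A}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\ICal}{\mathcal{I}}
\newcommand{\KCal}{\mathcal{K}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\VCal}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gsol}{\gamma_{\mathrm{sol}}}
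\newcommand{\gkkt}{\gamma_{\mathrm{KKT}}}

\title{\bf The First-Order Complexity of Monotone Generalized Nash Equilibrium Problems with Unshared Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone \emph{generalized Nash equilibrium problems (GNEPs)} with affine constraints that need not be shared: a player may appear in a constraint without being bound by it. Under a bounded-multiplier condition, we determine their dimension-free first-order complexity up to logarithmic factors. It is governed by the rank $k$ of the unshared part of the constraint matrix. For fixed $k\ge1$, an $\epsilon$-solution takes $\tilde\Theta(\epsilon^{-(k+1)/2})$ oracle calls and an $\epsilon$-KKT point takes $\tilde\Theta(\epsilon^{-\max\{(k+1)/2,\,k-1\}})$. Under strong monotonicity the exponents are $k/2$ and $\max\{k/2,k-1\}$. Rank one costs the same as fully shared constraints. The upper bounds are deterministic and need no contraction or weak-coupling assumption. The lower bounds hold for randomized algorithms and three players.
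\end{abstract}

\section{Introduction}
In a \emph{generalized Nash equilibrium problem} (GNEP), the choices of a player's rivals determine both what she pays and what she is allowed to do. The model goes back to Arrow and Debreu~\cite{AD} and is widely used for markets, communication networks and environmental regulation~\cite{FK}.

Jordan, Lin and Zampetakis~\cite{JLZ} asked which GNEPs can be solved with a global convergence rate, and what the rates are. For affine constraints they obtained $\epsilon$-solutions with $\tilde O(\epsilon^{-1})$ gradient evaluations in monotone games and $\tilde O(\epsilon^{-1/2})$ in strongly monotone games. They left open the identification of further tractable classes and the complexity of the stronger $\epsilon$-KKT criterion.

Their constraints are \emph{shared}: every player whose variables appear in a constraint is bound by it. An equilibrium can then be obtained from a single monotone variational inequality (VI). Sharing fails as soon as one player must respect a limit that another may ignore. For instance, a mobile user must meet her own signal quality target, while those who interfere with her have no such duty. In such games the Karush--Kuhn--Tucker (KKT) operator need not be monotone, even if the game is strongly monotone. This leads to our question: \textit{What is the first-order complexity of a monotone GNEP whose constraints are not shared?}

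\subsection{Contribution}
Write the constraint matrix as $A=B+C$, where $C$ holds the coefficients of the players who appear in a constraint without being bound by it. The answer depends on $k=\operatorname{rank}C$. The class of~\cite{JLZ} has $k=0$. Throughout, we assume that multipliers stay bounded when the term $Cx$ is frozen (Definition~\ref{def:class}).

\begin{inftheorem}[Theorems~\ref{thm:sol} and~\ref{thm:lower}]
For fixed $k\ge1$, the oracle complexity of finding an $\epsilon$-solution is $\tilde\Theta(\epsilon^{-(k+1)/2})$ in monotone GNEPs and $\tilde\Theta(\epsilon^{-k/2})$ in strongly monotone GNEPs.
\end{inftheorem}
\begin{inftheorem}[Theorems~\ref{thm:kkt} and~\ref{thm:lower}]
For fixed $k\ge1$, the oracle complexity of finding an $\epsilon$-KKT point is $\tilde\Theta(\epsilon^{-(k+1)/2}+\epsilon^{-(k-1)})$ in monotone GNEPs and $\tilde\Theta(\epsilon^{-k/2}+\epsilon^{-(k-1)})$ in strongly monotone GNEPs.
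\end{inftheorem}

The optimal exponents of $1/\epsilon$ begin as follows.
\begin{center}
\begin{tabular}{llcccccc}\toprule
& & $k=0$ & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\ \midrule
monotone & $\epsilon$-solution & $1$ & $1$ & $3/2$ & $2$ & $5/2$ & $3$\\
& $\epsilon$-KKT & $1$ & $1$ & $3/2$ & $2$ & $3$ & $4$\\
strongly monotone & $\epsilon$-solution & $1/2$ & $1/2$ & $1$ & $3/2$ & $2$ & $5/2$\\
& $\epsilon$-KKT & $1/2$ & $1/2$ & $1$ & $2$ & $3$ & $4$\\ \bottomrule
\end{tabular}
\end{center}
Thus the rates of~\cite{JLZ} survive one unshared constraint, and they hold for the KKT criterion. Each further unit of rank raises the exponent, so strong monotonicity alone gives no polynomial rate. The two criteria have different exponents exactly when $k\ge4$ in the monotone case and $k\ge3$ in the strongly monotone case.

Both algorithms search for a fixed point in $\br^k$, where each evaluation requires solving a high-dimensional monotone VI. The main issue is whether the cost of the search multiplies the cost of the VI. On a grid of mesh $\sqrt\epsilon$ it does: our lower bound makes every label of a Brouwer instance cost as much as a full VI solve. On the finer grid needed for KKT points it does not. There we build regularizers from solutions already computed at nearby points, which makes a solve on the finest grid cost only polylogarithmically many calls.

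\subsection{Related work}
Rates for monotone GNEPs have mainly been obtained for shared constraints; see~\cite{JLZ} and, for recent work on nonlinear constraints,~\cite{TLB}. For $k=0$, the monotone KKT bound also follows from known residual bounds for monotone inclusions~\cite{Dia}, and deterministic lower bounds for related criteria appear in~\cite{OX}. For unshared constraints, augmented Lagrangian and sequential complementarity methods have asymptotic global guarantees~\cite{KS,DDZ}. The rates for quasi-variational inequalities in~\cite{NS,AJ} require the projection onto the feasible set to vary slowly with the decision. General formulations are PPAD-complete~\cite{PVZ,KaS}. We know of no earlier matching bounds for $k\ge1$.

Searching over a few parameters to remove a low-rank obstruction is an established idea. It is used for indefinite quadratic programs~\cite{Vav}, where the mesh $\sqrt\epsilon$ already occurs, and for bimatrix games of fixed rank~\cite{KT}. Binary search solves bimatrix games of rank one~\cite{AGMS}. Parametrized VIs for shared-constraint GNEPs are studied in~\cite{NTF}. We also use the elicitation of monotonicity by a quadratic term~\cite{Roc}, bisection by topological degree~\cite{Kea}, the transportation formula for monotone operators~\cite{BSS} and the ellipsoid method for fixed points~\cite{HKS}. Our multilevel regularizer draws on reduced bases~\cite{QMN} and recursive regularization~\cite{AZ}.

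Query bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis~\cite{HPV}, Chen and Deng~\cite{CD}, and Chen and Teng~\cite{CT}. We use the last of these as a black box. Hiding a matrix by a random rotation and coupling the queries with Gaussian vectors is the technique of~\cite{Chewi,DEM,Sha}. We combine it with a trace inequality that handles many right-hand sides at once.

\subsection{Organization}
Section~\ref{sec:prelim} defines the games, the solution concepts and the inner solver. Section~\ref{sec:main} describes the algorithms and states the bounds. Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:sol}--\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_\Sigma^2=z^\top\Sigma z$. For a closed convex set $Z$, $\Pi_Z$ is the projection and $N_Z$ is the normal cone. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the parameters $k$ and $\alpha$ below. A tilde hides a power of $\log(1/\epsilon)$, whose exponent may depend on $k$.

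\subsection{Problem setup}
Player $\nu\in[N]$ chooses $x^\nu$ in a compact convex set $\hat X_\nu$, and $\hat X=\prod_\nu\hat X_\nu\subset\br^n$. Her cost $\theta_\nu(x)$ is differentiable in $x^\nu$. Let $v_\nu=\nabla_\nu\theta_\nu$ and $v=(v_1,\dots,v_N)$. There are $m$ constraints, each of the form $(Ax-b)_i\le0$ or $(Ax-b)_i=0$. Player $\nu$ is bound by the rows in a set $\ICal_\nu$, and $\bigcup_\nu\ICal_\nu=[m]$. An \emph{equilibrium} is a profile in which each player minimizes her cost over $\hat X_\nu$ subject to her own rows, given $x^{-\nu}$. Every GNEP with affine coupling constraints has this form.

Let $K=\prod_iK_i$ be the multiplier cone, with $K_i=\br_+$ for an inequality and $K_i=\br$ for an equality. Then $\Pi_K(Ax-b)$ is the vector of violations. Write $A^\nu$ for the columns of player $\nu$ and $A_i^\nu$ for row $i$ of this block.

\begin{definition}
A \emph{splitting} is a decomposition $A=B+C$ with $B_i^\nu=\omega_{i\nu}A_i^\nu$, where $\omega_{i\nu}\in[0,2]$ and $\omega_{i\nu}=0$ for $i\notin\ICal_\nu$. The \emph{canonical splitting} has $\omega_{i\nu}=1$ for all $i\in\ICal_\nu$.
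\end{definition}

\begin{definition}\label{def:class}
For an integer $k\ge0$ and $\alpha\in[0,1]$, the class $\GCal_k(\alpha)$ consists of the GNEPs, of any dimension, that come with a splitting satisfying the following conditions.
\begin{enumerate}
\item The set $\hat X$ lies in the unit ball, and $\|B\|,\|C\|,\|b\|\le1$. On $\hat X$, the map $v$ is $1$-Lipschitz, $\|v\|\le1$, and $(x-x')^\top(v(x)-v(x'))\ge\alpha\|x-x'\|^2$.
\item The rank of $C$ is at most $k$.
\item For every $y\in\hat X$ there are $x^\star\in\hat X$ and $\lambda^\star\in K$ with $\|\lambda^\star\|\le1$ and
\begin{equation}\label{eq:frozen}
-v(x^\star)-B^\top\lambda^\star\in N_{\hat X}(x^\star),\qquad Bx^\star+Cy-b\in N_K(\lambda^\star).
\end{equation}
\end{enumerate}
An algorithm knows $\hat X,K,b,C$ and $\alpha$. One \emph{oracle call} at $(x,\lambda)\in\hat X\times\br^m$ returns $v(x)$, $Bx$ and $B^\top\lambda$.
\end{definition}

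As in~\cite{JLZ}, where gradients of penalty terms are counted, the count includes products with the constraint matrix.

\begin{remark}\label{rem:scale}
The unit bounds are a normalization. If they all hold with $L\ge1$ in place of $1$, replace $\hat X$, $\theta_\nu$, $A$, $b$ by $\hat X/L$, $\theta_\nu(L\,\cdot)/L^3$, $A/L$, $b/L^2$. The new game is in $\GCal_k(\alpha/L)$, and tolerances change by powers of $L$. In particular, $C$ need not be small relative to $B$ or $\alpha$.
\end{remark}

\begin{remark}
Condition 3 concerns the game in which $Cx$ is frozen at $Cy$. It holds with some finite bound if $\hat X$ is a polytope and every frozen system is feasible. It also does if all rows are inequalities and every frozen system has a Slater point in $\hat X$. For $k=0$ it asks for the common multipliers on which the bounds in~\cite{JLZ} also rely. These need not exist for curved sets, as one sees by minimizing $x_1$ over the unit disc subject to $x_2=1$.
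\end{remark}

\begin{example}[Shared constraints]
In~\cite[Definition~2.1]{JLZ}, each constraint binds all the players who appear in it. The canonical splitting has $C=0$.
\end{example}

\begin{example}[Partly regulated market]
Firms compete in a monotone Cournot game with any number of shared capacity constraints. In addition, the total emissions of $k$ pollutants are capped, but only domestic firms are bound by the caps. The canonical $C$ has at most $k$ nonzero rows.
\end{example}

\begin{example}[Uplink power control]
User $\nu$ sends power $x^\nu$ to station $s=s(\nu)\in[k]$, and $g_{s\mu}$ is the gain from user $\mu$ to station $s$. She alone is bound by the target
$g_{s\nu}x^\nu\ge\gamma_\nu(1+\sum_{\mu\ne\nu}g_{s\mu}x^\mu)$, where $\gamma_\nu\le1$. With $\omega_{\nu\nu}=1+\gamma_\nu$, row $\nu$ of $C$ is $\gamma_\nu(g_{s1},\dots,g_{sN})$. So the rank is at most the number of stations, however many users there are.
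\end{example}

\subsection{Solution concept}
We use Definitions~2.4 and~2.5 of~\cite{JLZ}, with one norm for all rows and with an explicit constant where they write $\tilde O(\epsilon)$. A point $\bar x\in\hat X$ is \emph{$\epsilon$-feasible} if $\|\Pi_K(A\bar x-b)\|\le\epsilon$.

\begin{definition}[$\epsilon$-solution]
An $\epsilon$-feasible point $\bar x$ is an \emph{$\epsilon$-solution} if
$(\bar x^\nu-x^\nu)^\top v_\nu(x)\le5\epsilon$
for every $\nu$ and every $x=(x^\nu,\bar x^{-\nu})\in\hat X$ with $\|(\Pi_K(Ax-b))_{\ICal_\nu}\|\le\epsilon$.
\end{definition}

\begin{definition}[$\epsilon$-KKT]
An $\epsilon$-feasible point $\bar x$ is an \emph{$\epsilon$-KKT point} if every player has a multiplier $\lambda^\nu\in K$, supported on $\ICal_\nu$, such that
\[
(\bar x^\nu-x^\nu)^\top\big(v_\nu(\bar x)+(A^\nu)^\top\lambda^\nu\big)\le\epsilon\quad\text{for all }x^\nu\in\hat X_\nu,
\]
and the vector with entries $\min\{\lambda_i^\nu,(b-A\bar x)_i\}$, over the inequality rows $i\in\ICal_\nu$, has norm at most $\epsilon$.
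\end{definition}

\begin{remark}
An $\epsilon$-solution is also an approximate equilibrium in terms of cost. The admissible deviations form a convex set containing $\bar x$. Along $\bar x+t(x-\bar x)$, the cost $\theta_\nu$ therefore decreases at rate at most $\min\{2,5\epsilon/t\}$. Integrating shows that no such deviation gains more than $O(\epsilon\log(1/\epsilon))$.
\end{remark}

\subsection{Accelerated mirror-prox scheme}
Our inner solver is the accelerated mirror-prox (AMP) method of Chen, Lan and Ouyang~\cite{CLO}. We use its strongly monotone analysis.

\begin{proposition}[{\cite[Theorem~2.4 and Appendix~C.2]{JLZ}}]\label{prop:amp}
On a compact convex set $Z'$, let $F'$ be $\ell_F$-Lipschitz and $\sigma$-strongly monotone, and let $G$ be convex and $\ell_G$-smooth. Put $Q(z',z)=G(z')-G(z)+(z'-z)^\top F'(z)$. With $O(1)$ evaluations and projections per step, AMP produces points $z_t\in Z'$ such that
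\[
\max_{z\in Z'}Q(z_t,z)\le\Big(1-\tfrac14\min\Big\{\tfrac{\sigma}{\ell_F},\sqrt{\tfrac{\sigma}{\ell_G}}\Big\}\Big)^{t-1}\max_{z\in Z'}\big\{Q(z_1,z)+\tfrac\sigma2\|z-z_1\|^2\big\}.
\]
\end{proposition}

Let $z^\star$ solve the VI for $F'+\nabla G$, and let $z=(z_t+z^\star)/2$. Then
\begin{equation}\label{eq:gapdist}
Q(z_t,z)\ge(z-z^\star)^\top(F'(z)+\nabla G(z))\ge\tfrac\sigma4\|z_t-z^\star\|^2,
\end{equation}
so the iterates also converge linearly in distance.

\section{Main Results}\label{sec:main}
Since $\GCal_0(\alpha)\subset\GCal_1(\alpha)$, we describe the algorithms for $k\ge1$.

\subsection{Degree bisection method}
Factor $C=UV^\top$, where $U$ and $V$ have $k$ columns and norm at most $1$. For $z=(x,\lambda)$ in
$Z=\hat X\times\{\lambda\in K:\|\lambda\|\le2\}$, define
\begin{align*}
F(z)&=(v(x)+B^\top\lambda,\ b-Bx), & Pz&=V^\top x+U^\top\lambda,\\
Hz&=P^\top Pz-(0,Cx), & Wz&=(V^\top x,\ U^\top\lambda).
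\end{align*}
On $Z$ we have $\|z\|^2\le5$ and $\|Pz\|\le3$, and the diameter of $Z$ is less than $5$. The operator $M=F+N_Z$ is monotone. The KKT operator $z\mapsto M(z)-(0,Cx)$ need not be, but adding $P^\top P$ repairs it. Indeed, for all $z$,
\begin{equation}\label{eq:H}
z^\top Hz=\|Wz\|^2+(V^\top x)^\top(U^\top\lambda)\ge\tfrac12\|Wz\|^2,\qquad\|Pz\|\le\sqrt2\,\|Wz\|.
\end{equation}
Hence, for each $u\in\br^k$, the operator
\begin{equation}\label{eq:Mu}
M_u(z)=M(z)+Hz-P^\top u=M(z)-(0,Cx)-P^\top(u-Pz)
\end{equation}
is monotone. It agrees with the KKT operator at $z$ when $u=Pz$.

We search for such a $u$ on a grid. Let $h_j=8\cdot2^{-j}$, and let $\Gamma_j$ be the grid of mesh $h_j$ in $[-4,4]^k$, which has $(2^j+1)^k$ points. Suppose that a subroutine assigns to each $u\in\Gamma_J$ an approximate zero $\hat z(u)\in Z$ of $M_u$. Let $f$ be the piecewise linear interpolant of $u-P\hat z(u)$ on the Kuhn triangulation of $\Gamma_J$. Algorithm~\ref{alg:bisect} finds a zero of $f$.

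\begin{algorithm}[!ht]
\caption{Degree Bisection}\label{alg:bisect}
\begin{algorithmic}
\STATE \textbf{Input:} $J$ and a subroutine $\hat z:\Gamma_J\to Z$.
\STATE \textbf{Initialization:} take the box $[-4,4]^k$ and evaluate $\hat z$ at its boundary grid points.
\WHILE{the box is not a single cell}
\STATE Cut the box in half across a longest edge, and evaluate $\hat z$ at the grid points of the cut.
\STATE If $f$ vanishes on the cut, leave the loop. Otherwise keep a half on which $f$ has nonzero degree.
\ENDWHILE
\STATE \textbf{Output:} vertices $u_i$ of one cell and convex weights $w_i$ with $\sum_iw_i(u_i-P\hat z(u_i))=0$.
\end{algorithmic}
\end{algorithm}

For an $\epsilon$-solution, we take $\delta$ to be a small multiple of $\epsilon$ and use a mesh of order $\sqrt\delta$. We compute each $\hat z(u)$ by applying AMP to $M_u+\delta I$, and return the $x$-part of $\sum_iw_i\hat z(u_i)$. This coarse mesh suffices because averaging creates an error that is quadratic in the mesh.

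\subsection{Multilevel regularization method}
An $\epsilon$-KKT point needs a mesh of order $\epsilon$, and solving each grid problem from scratch is then too expensive. A stronger proximal term, centered at a nearby solution, would make each solve cheap. However, two points with residual $\epsilon$ may have values of $Pz$ that differ by about $\sqrt\epsilon$. A zero of $f$ might then reflect only a jump in the subroutine. We avoid this by regularizing only in directions that nearby solutions do not already use.

Given $J\ge3$, set
\[
\delta=h_J,\quad\mu_j=\frac{\delta^2}{h_j^2},\quad\kappa=2\sqrt k+2,\quad\rho=12\kappa\sqrt J,\quad\tau=\frac{\delta^2}{10|\Gamma_J|},
\]
and $\varphi(t)=\max\{0,\tau^{-3}e^{-t}-\tau\}$. The \emph{level} of $u\in\Gamma_J$ is the least $j$ with $u\in\Gamma_j$. Once $\hat z$ is defined on $\Gamma_{j-1}$, let
\begin{equation}\label{eq:Sigma}
\Sigma_j(u)=\Big(\mu_j^{-1}I+\sum_{a\in\Gamma_{j-1}}\varphi\Big(\frac{\|u-a\|_\infty}{\rho h_j}\Big)\hat z(a)\hat z(a)^\top\Big)^{-1},\qquad\Sigma_{\le j}(u)=\delta I+\sum_{i=1}^j\Sigma_i(u).
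\end{equation}
In particular, $\Sigma_{\le0}=\delta I$. Only polylogarithmically many points $a$ have nonzero weight. Algorithm~\ref{alg:multi} defines $\hat z$ on all of $\Gamma_J$ by induction on the level, but computes only the values that are requested. We run Algorithm~\ref{alg:bisect} with this subroutine and return the $x$-part of any one of the points $\hat z(u_i)$.

\begin{algorithm}[!ht]
\caption{Multilevel Regularization: the subroutine $\hat z(u)$}\label{alg:multi}
\begin{algorithmic}
\STATE \textbf{Input:} $u\in\Gamma_J$ of level $j$. If $\hat z(u)$ is already stored, return it.
\STATE Recursively obtain $\hat z(a)$ for every $a$ with nonzero weight in $\Sigma_1(u),\dots,\Sigma_j(u)$.
\STATE Use Lemma~\ref{lem:level} to find $z\in Z$ with $\dist(0,M_u(z)+\Sigma_{\le j}(u)z)\le\tau$.
\STATE \textbf{Output:} $\hat z(u)=z$, which is stored.
\end{algorithmic}
\end{algorithm}

\subsection{Iteration complexity bound}
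Let $p=1$ if $\alpha=0$ and $p=1/2$ if $\alpha>0$. For $k\ge0$, put
\[
\gsol=p+\tfrac12\max\{k-1,0\},\qquad\gkkt=\max\{\gsol,\ k-1\}.
\]
Our first two results are the upper bounds.

\begin{theorem}\label{thm:sol}
For every game in $\GCal_k(\alpha)$ and every $\epsilon\in(0,\frac12)$, the degree bisection method finds an $\epsilon$-solution with $O(\epsilon^{-\gsol}\log^2(1/\epsilon))$ oracle calls.
\end{theorem}

\begin{theorem}\label{thm:kkt}
For every game in $\GCal_k(\alpha)$ and every $\epsilon\in(0,\frac12)$, the multilevel regularization method finds an $\epsilon$-KKT point with $\tilde O(\epsilon^{-\gkkt})$ oracle calls.
\end{theorem}

Our third result shows that neither exponent can be improved. It places no span restriction on the algorithm.

\begin{theorem}\label{thm:lower}
For every $k\ge0$ there is $\alpha_k>0$ such that the following holds for all $\alpha\in[0,\alpha_k]$ and all sufficiently small $\epsilon$. Suppose that a randomized algorithm makes at most $Q$ oracle calls and finds an $\epsilon$-solution of every game in $\GCal_k(\alpha)$ with probability at least $2/3$. Then $Q=\Omega(\epsilon^{-\gsol})$. For $\epsilon$-KKT points, $Q=\Omega(\epsilon^{-\gkkt})$. Both bounds hold for games with at most three players, equality constraints and the canonical splitting.
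\end{theorem}

\section{Conclusions}\label{sec:concl}
For monotone GNEPs with affine constraints and bounded multipliers, the rank of the unshared part determines the optimal first-order rate. We have found the exponent for every rank, for both solution concepts of~\cite{JLZ}, with and without strong monotonicity. Our bounds concern the dependence on $\epsilon$ for fixed $k$. We have not optimized the constants or logarithmic factors, which grow rapidly with $k$, and we have not tested the methods numerically. Noisy oracles and nonlinear unshared constraints, such as budget constraints in exchange economies, remain to be studied.

\appendix
\section{Iteration Complexity Analysis of Degree Bisection}\label{app:sol}
\subsection{Technical lemmas}
We first bound the cost of one regularized subproblem.

\begin{lemma}\label{lem:inner}
Let $\mu,\eta\in(0,1]$ and $u\in[-4,4]^k$. Let a symmetric matrix $\Sigma$ with $\mu I\preceq\Sigma\preceq4I$ and a vector $g$ with $\|g\|\le3$ be given. Let $z^\star$ be the unique solution of $g\in M_u(z^\star)+\Sigma z^\star$. Then $O(\mu^{-p}\log\frac2{\mu\eta})$ oracle calls suffice to find $z\in Z$ with
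\[
\|z-z^\star\|\le\eta,\qquad\dist(g,M_u(z)+\Sigma z)\le\eta.
\]
\end{lemma}
\begin{proof}
Let $H_+\succeq0$ and $H_-$ be the symmetric and skew parts of $H$. Put $s=\sqrt{1+\alpha/\mu}$ and $D(x,\lambda)=(x,s\lambda)$. In the variable $z'=D^{-1}z$, the problem is the VI on $D^{-1}Z$ for $F'+\nabla G$, where
\[
F'(z')=D\big(F(z)+(H_-+\mu I)z-P^\top u-g\big),\qquad G(z')=\tfrac12z^\top(H_++\Sigma-\mu I)z.
\]
The map $F'$ is strongly monotone with modulus $\sigma=\alpha+\mu=s^2\mu$. It is $O(s)$-Lipschitz, because neither $F$ nor $H_-$ has a $\lambda\lambda$-block. The function $G$ is convex and $O(s^2)$-smooth. Therefore
\[
\frac{\ell_F}\sigma+\sqrt{\frac{\ell_G}\sigma}=O\Big(\frac1{\sqrt{\mu(\alpha+\mu)}}+\frac1{\sqrt\mu}\Big)=O(\mu^{-p}).
\]
The initial gap in Proposition~\ref{prop:amp} is $O(1)$. By~\eqref{eq:gapdist}, for any constant $c>0$ we obtain $\tilde z$ with $\|\tilde z-z^\star\|\le c\eta$ within the stated number of calls.

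Finally, let $\Phi(z)=F(z)+(H+\Sigma)z-P^\top u-g$, which is $O(1)$-Lipschitz, and return $z=\Pi_Z(\tilde z-\Phi(\tilde z))$. This step fixes $z^\star$, so $\|z-z^\star\|=O(c\eta)$. The vector $\tilde z-z+\Phi(z)-\Phi(\tilde z)$ lies in $\Phi(z)+N_Z(z)$ and has norm $O(c\eta)$. Take $c$ small.
\end{proof}

\begin{lemma}\label{lem:bisect}
For any map $\hat z:\Gamma_J\to Z$, Algorithm~\ref{alg:bisect} produces the stated output. All its evaluations lie on at most $k(J+2)$ axis-parallel hyperplanes.
\end{lemma}
\begin{proof}
On the boundary of $[-4,4]^k$ we have $\|f(u)-u\|\le3<\|u\|$, so the degree of $f$ at $0$ is one. The restriction of $f$ to a face of a grid box depends only on the grid points of that face. Since the degree depends only on boundary values, the algorithm can compute it from the values it has evaluated. If $f$ has no zero on a cut, additivity gives a half with nonzero degree. After $kJ$ cuts the box is a cell. All its vertices have been evaluated, and it contains a zero of $f$. The barycentric coordinates of a zero are the required weights. The hyperplanes are those of the cuts and of the $2k$ initial faces.
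\end{proof}

\subsection{Proof of Theorem~\ref{thm:sol}}
Let $\delta=c\epsilon$ for a small constant $c$, and let $J$ be the least integer with $h_J\le\sqrt\delta$. Compute $\hat z(u)$ by Lemma~\ref{lem:inner} with $\Sigma=\delta I$, $g=0$ and $\mu=\eta=\delta$. By Lemma~\ref{lem:bisect} there are $O(\epsilon^{-(k-1)/2}\log(1/\epsilon))$ evaluations. Each costs $O(\epsilon^{-p}\log(1/\epsilon))$ calls, which gives the stated bound. Let $z_i=\hat z(u_i)$ and $\bar z=(\bar x,\bar\lambda)=\sum_iw_iz_i$. We show that $\bar x$ is an $\epsilon$-solution.

\paragraph{A gap inequality.} There are $e_i\in M_{u_i}(z_i)$ with $\|e_i\|\le4\delta$. Monotonicity of $M$ and~\eqref{eq:H} give
\[
\tfrac12\|W(z_i-z_j)\|^2\le40\delta+\sqrt{2k\delta}\,\|W(z_i-z_j)\|,
\]
so $\|W(z_i-z_j)\|=O(\sqrt\delta)$. Write $z_i=(x_i,\lambda_i)$ and $\pi_i=(u_i-Pz_i,\ u_i-U^\top\lambda_i)$. Then $W^\top\pi_i=P^\top u_i-Hz_i$ and $\|\pi_i-\pi_j\|=O(\sqrt\delta)$. Since $\sum_iw_iu_i=P\bar z$, the average $\bar\pi=\sum_iw_i\pi_i$ satisfies $W^\top\bar\pi=(0,C\bar x)$.

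We have $e_i+W^\top\pi_i\in M(z_i)$. Hence $F(z)^\top(z_i-z)\le20\delta+\pi_i^\top W(z_i-z)$ for every $z\in Z$. Averaging gives
\[
\big(F(z)-(0,C\bar x)\big)^\top(\bar z-z)\le20\delta+\sum_iw_i(\pi_i-\bar\pi)^\top W(z_i-\bar z)=O(\delta).
\]
Choose $c$ so that the right side is at most $\epsilon/3$. With $r=A\bar x-b$, this reads
\begin{equation}\label{eq:gap}
v(x)^\top(\bar x-x)+(\lambda-\bar\lambda)^\top r-\bar\lambda^\top B(x-\bar x)\le\epsilon/3\quad\text{for all }(x,\lambda)\in Z.
\end{equation}

\paragraph{Feasibility.} Take $(x^\star,\lambda^\star)$ from~\eqref{eq:frozen} with $y=\bar x$. The vector $r^\star=r+B(x^\star-\bar x)$ lies in $N_K(\lambda^\star)$, so $\bar\lambda^\top r^\star\le0=(\lambda^\star)^\top r^\star$. Also
\[
v(x^\star)^\top(\bar x-x^\star)\ge(\lambda^\star)^\top B(x^\star-\bar x)=-(\lambda^\star)^\top r\ge-\|\Pi_Kr\|.
\]
So~\eqref{eq:gap} with $x=x^\star$ gives $\lambda^\top r-\|\Pi_Kr\|\le\epsilon/3$. The maximum of $\lambda^\top r$ over the admissible $\lambda$ is $2\|\Pi_Kr\|$. Hence $\|\Pi_Kr\|\le\epsilon/3$.

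\paragraph{Optimality.} Fix $\nu$ and let $\lambda^\nu=(\omega_{i\nu}\bar\lambda_i)_i$. This vector lies in $K$, is supported on $\ICal_\nu$ and has norm at most $4$. Using~\eqref{eq:gap} at $(\bar x,\bar\lambda-\lambda^\nu/2)\in Z$ gives $-(\lambda^\nu)^\top r\le2\epsilon/3$. For an admissible deviation $x=(x^\nu,\bar x^{-\nu})$, it follows that
\[
\bar\lambda^\top B(x-\bar x)=(\lambda^\nu)^\top(Ax-b)-(\lambda^\nu)^\top r\le4\epsilon+2\epsilon/3.
\]
Now~\eqref{eq:gap} at $(x,\bar\lambda)$ gives $(\bar x^\nu-x^\nu)^\top v_\nu(x)\le5\epsilon$. \qed

\section{Iteration Complexity Analysis of Multilevel Regularization}\label{app:kkt}
\subsection{Technical lemmas}
Let $R=4\rho\log(1/\tau)=O(J^{3/2})$. A point $a$ has nonzero weight in $\Sigma_j(u)$ only if $\|u-a\|_\infty\le Rh_j$. Note that $\mu_j\le1$ and $\sum_j\mu_j\le4/3$.

\begin{lemma}\label{lem:Sigma}
For $1\le j\le J$, the matrices in~\eqref{eq:Sigma} have the following properties.
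\begin{enumerate}
\item[(a)] There is a known subspace $\SCal$ of dimension $O(R^k)$ with $\mu_j(I-\Pi_\SCal)\preceq\Sigma_j(u)\preceq\mu_jI$.
\item[(b)] If $u\in\Gamma_{j-1}$, then $\|\hat z(u)\|_{\Sigma_j(u)}\le\tau$ and $\|\Sigma_j(u)\hat z(u)\|\le\tau$.
\item[(c)] If $\|u-u'\|_\infty\le s\rho h_j$ with $s\le1$, then $\Sigma_j(u')\preceq e^s\Sigma_j(u)$. Moreover, for all $\xi$ and $z$,
\[
|\xi^\top(\Sigma_j(u)-\Sigma_j(u'))z|\le3s\,\|\xi\|_{\Sigma_j(u)}\|z\|_{\Sigma_j(u')}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\SCal$ be spanned by the vectors $\hat z(a)$ of nonzero weight. The matrix $\Sigma_j(u)$ lies between $0$ and $\mu_jI$, and it acts as $\mu_jI$ on $\SCal^\perp$.

For (b), $\varphi(0)\ge\tau^{-2}$ gives $\Sigma_j(u)^{-1}\succeq\tau^{-2}\hat z(u)\hat z(u)^\top$. This is equivalent to the first bound. The second follows from $\Sigma_j(u)\preceq I$.

For (c), the function $\log(\varphi+\tau)$ is $1$-Lipschitz. So $\varphi(t)\le e^s\varphi(t')+(e^s-1)\tau$ whenever $|t-t'|\le s$. Also $\tau\sum_a\hat z(a)\hat z(a)^\top\preceq5\tau|\Gamma_J|I\preceq\mu_j^{-1}I$. Together these give $\Sigma_j(u)^{-1}\preceq e^s\Sigma_j(u')^{-1}$, and we invert. Exchanging $u$ and $u'$ then shows that $\pm(\Sigma_j(u)-\Sigma_j(u'))\preceq(e^s-1)\Sigma_j(u')$. The last claim follows because $(e^s-1)e^{s/2}\le3s$.
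\end{proof}

By (b), a point computed at one level still nearly solves the problems of all finer levels:
\begin{equation}\label{eq:persist}
\dist\big(0,M_u(\hat z(u))+\Sigma_{\le j}(u)\hat z(u)\big)\le(J+1)\tau\le\delta^2/10\quad\text{for all }u\in\Gamma_j.
\end{equation}
The next lemma is the key estimate. It shows that the regularizers add little to the residual and create no jumps.

\begin{lemma}\label{lem:energy}
Every $u\in\Gamma_J$ satisfies $\dist(0,M_u(\hat z(u)))=O(J\delta)$. If $u,u'\in\Gamma_J$ and $\|u-u'\|_\infty\le\delta$, then $\|P\hat z(u)-P\hat z(u')\|\le2\kappa\delta$.
\end{lemma}
\begin{proof}
\emph{Comparing neighbors.} Let $u,u'\in\Gamma_j$ with $\|u-u'\|_\infty\le h_j$. Put $z'=\hat z(u')$, $\xi=\hat z(u)-z'$ and
\[
\ECal^2=\tfrac12\|W\xi\|^2+\sum_{i=1}^j\|\xi\|^2_{\Sigma_i(u)}.
\]
We claim that
\begin{equation}\label{eq:claim}
\|z'\|_{\Sigma_i(u')}\le4\kappa h_i\ \text{ for }1\le i\le j\quad\Longrightarrow\quad\ECal\le\kappa h_j.
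\end{equation}
Subtract the inclusions given by~\eqref{eq:persist} at $u$ and $u'$, and take the inner product with $\xi$. Monotonicity of $M+\delta I$, \eqref{eq:H} and $\|\xi\|\le5$ give
\[
\ECal^2\le\delta^2+(u-u')^\top P\xi+\sum_{i=1}^j|\xi^\top(\Sigma_i(u)-\Sigma_i(u'))z'|.
\]
The middle term is at most $2\sqrt k\,h_j\ECal$. By Lemma~\ref{lem:Sigma}(c) with $s=h_j/(\rho h_i)$, the sum is at most
\[
\frac{12\kappa h_j}\rho\sum_{i=1}^j\|\xi\|_{\Sigma_i(u)}\le\frac{12\kappa\sqrt J}\rho h_j\ECal=h_j\ECal.
\]
Thus $\ECal^2\le h_j^2+(\kappa-1)h_j\ECal$, which proves~\eqref{eq:claim}.

\emph{Induction over levels.} For $i\ge1$ and $j\ge i-1$, let $d_{ij}=\max_{u\in\Gamma_j}\|\hat z(u)\|_{\Sigma_i(u)}$. Lemma~\ref{lem:Sigma}(b) gives $d_{i,i-1}\le\tau$. We show by induction on $j$ that $d_{ij}\le4\kappa h_i$. Each $u\in\Gamma_j$ has a neighbor $u'\in\Gamma_{j-1}$ with $\|u-u'\|_\infty\le h_j$. By the induction hypothesis, \eqref{eq:claim} applies to this pair. The triangle inequality and Lemma~\ref{lem:Sigma}(c) then give
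\[
d_{ij}\le e^{h_j/(2\rho h_i)}d_{i,j-1}+\kappa h_j\qquad(1\le i\le j).
\]
Since $\sum_{j\ge i}h_j\le2h_i$, $\rho\ge2$ and $\tau\le h_i/10$, unrolling gives $d_{ij}\le e^{1/2}(\tau+2\kappa h_i)\le4\kappa h_i$. This completes the induction.

Consequently $\|\Sigma_i(u)\hat z(u)\|\le\sqrt{\mu_i}\,d_{iJ}\le4\kappa\delta$ for each $i$. With~\eqref{eq:persist}, this proves the first assertion. The second follows from~\eqref{eq:claim} with $j=J$ and $\|P\xi\|\le2\ECal$.
\end{proof}

We next show that the few directions in $\SCal$ cost only a polylogarithmic factor.

\begin{lemma}\label{lem:level}
For $u$ of level $j$, the point $z$ in Algorithm~\ref{alg:multi} can be found deterministically with $J^{O(1)}\max\{\mu_j,\delta\}^{-p}$ oracle calls.
\end{lemma}
\begin{proof}
Let $\Sigma=\Sigma_{\le j}(u)\succeq\delta I$ and $\mu=\mu_j$. If $\mu\le\delta$, which includes $j=0$, apply Lemma~\ref{lem:inner} with modulus $\delta$. Otherwise take $\SCal$ from Lemma~\ref{lem:Sigma}(a), so that $\mu I\preceq\Sigma+\mu\Pi_\SCal\preceq4I$. Let $z^\star$ be the zero of $M_u+\Sigma$, and let $y^\star=\Pi_\SCal z^\star$. For $y\in\SCal$ with $\|y\|\le3$, define $z(y)$ and $g(y)$ by
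\[
\mu y\in M_u(z(y))+(\Sigma+\mu\Pi_\SCal)z(y),\qquad g(y)=y-\Pi_\SCal z(y).
\]
Then $\mu g(y)\in(M_u+\Sigma)(z(y))$. Monotonicity gives $g(y)^\top(z(y)-z^\star)\ge0$. As $g(y)\in\SCal$, this means that
\begin{equation}\label{eq:cut}
g(y)^\top(y-y^\star)\ge\|g(y)\|^2.
\end{equation}

Run the ellipsoid method in $\SCal$, starting from the ball of radius $3$. A center outside this ball is cut off by a hyperplane separating it from the ball. At any other center $y$, use Lemma~\ref{lem:inner} with $\eta=\tau^2/100$ to approximate $z(y)$ by $\tilde z$, and put $\tilde g=y-\Pi_\SCal\tilde z$. If $\|\tilde g\|\le\tau/2$, return $\tilde z$; its residual for $M_u+\Sigma$ is at most $\eta+\mu\tau/2\le\tau$. Otherwise, by~\eqref{eq:cut}, every $y'$ with $\|y'-y^\star\|\le\eta$ satisfies
\[
\tilde g^\top(y-y')\ge(\tau/2-\eta)^2-12\eta>0.
\]
Here we used $\|\tilde g-g(y)\|\le\eta$ and $\|\tilde g\|,\|y-y^\star\|\le6$. So cutting with $\tilde g$ keeps the ball of radius $\eta$ around $y^\star$, which lies in the initial ball. By the volume bound, the method returns within $O(1+(\dim\SCal)^2\log(1/\tau))=J^{O(1)}$ steps. Each step costs $O(J\mu^{-p})$ calls.
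\end{proof}

\begin{lemma}\label{lem:tokkt}
If $z=(x,\lambda)\in Z$ and $e\in M(z)-(0,Cx)$, then $x$ is a $12\|e\|$-KKT point.
\end{lemma}
\begin{proof}
By the sum rule for normal cones, there is $t\ge0$, with $t=0$ unless $\|\lambda\|=2$, such that
\[
e-(0,t\lambda)\in F(z)-(0,Cx)+N_{\hat X\times K}(z).
\]
Condition~\eqref{eq:frozen} with $y=x$ gives $z^\star=(x^\star,\lambda^\star)\in Z$ with $0\in F(z^\star)-(0,Cx)+N_{\hat X\times K}(z^\star)$. By monotonicity, $t\lambda^\top(\lambda-\lambda^\star)\le5\|e\|$. If $t>0$, then $\lambda^\top(\lambda-\lambda^\star)\ge2$, and so $\|t\lambda\|\le5\|e\|$. In all cases,
\[
\dist(-v(x)-B^\top\lambda,N_{\hat X}(x))\le\|e\|,\qquad\dist(Ax-b,N_K(\lambda))\le6\|e\|.
\]
Set $\lambda_i^\nu=\omega_{i\nu}\lambda_i$, so that $(A^\nu)^\top\lambda^\nu=(B^\nu)^\top\lambda$. The first bound gives stationarity within $2\|e\|$. Every $r\in N_K(\lambda)$ has $\Pi_Kr=0$, and $\min\{\lambda_i,-r_i\}=0$ on inequality rows. Both expressions are $1$-Lipschitz in $r$. So the second bound gives feasibility, and complementarity for $\lambda$, within $6\|e\|$. Replacing $\lambda$ by $\lambda^\nu$ at most doubles the complementarity error.
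\end{proof}

\subsection{Proof of Theorem~\ref{thm:kkt}}
Let $J\ge3$ be the least integer with $Jh_J\le c\epsilon$, for a small constant $c$. Then $J=O(\log(1/\epsilon))$ and $1/\delta=\tilde O(1/\epsilon)$.

\paragraph{Correctness.} By Lemma~\ref{lem:energy}, the values $f(u_i)$ at the returned vertices differ by $O(\delta)$. A convex combination of them is zero, so each has norm $O(\delta)$. For $z=(x,\lambda)=\hat z(u_i)$, Lemma~\ref{lem:energy} and~\eqref{eq:Mu} now give $\dist(0,M(z)-(0,Cx))=O(J\delta)$. By Lemma~\ref{lem:tokkt}, $x$ is an $\epsilon$-KKT point if $c$ is small.

\paragraph{Cost.} Levels strictly decrease along a chain of recursive calls. A step to a point of level $l$ has $\ell_\infty$-length at most $Rh_{l+1}$. So every computed point of level $l$ is within distance $\sum_{i>l}Rh_i\le Rh_l$ of a hyperplane from Lemma~\ref{lem:bisect}. There are at most $k(J+2)(2R+1)(2^l+1)^{k-1}$ such points. By Lemma~\ref{lem:level}, the total number of calls is at most
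\[
J^{O(1)}\sum_{l=0}^Jh_l^{1-k}\min\{h_l^2/\delta^2,\ 1/\delta\}^p.
\]
A term with $h_l\ge\sqrt\delta$ is at most $\delta^{-(k-1)/2-p}$. For $\delta\le h_l\le\sqrt\delta$, the term equals $h_l^{1-k+2p}\delta^{-2p}$, which is monotone in $h_l$. Its values at the two ends of this range are $\delta^{-(k-1)}$ and $\delta^{-(k-1)/2-p}$. The total is therefore $\tilde O(\epsilon^{-\gkkt})$. \qed

\section{Lower Complexity Bounds}\label{app:lower}
The symbols introduced in this appendix are independent of those used for the algorithms. We construct games whose bounds in Definition~\ref{def:class} depend only on $k$, and normalize them at the end.

\subsection{Technical lemmas}
\paragraph{Brouwer labelings.} A \emph{Brouwer labeling} is a map $\sigma:\{0,\dots,\ell\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties. The point $a+\sigma(a)$ always lies in the grid, and points at $\ell_\infty$-distance one never have opposite nonzero labels.

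\begin{proposition}[{\cite[Theorem~2.2]{CT}}]\label{prop:CT}
For fixed $k\ge2$, any randomized algorithm that finds a point with label $0$ in every Brouwer labeling makes $\Omega(\ell^{k-1})$ expected label queries in the worst case.
\end{proposition}

A zero can be verified with one query. By repetition, the bound therefore also applies to the query budget of an algorithm that succeeds with probability $1/2$.

Extend $\sigma$ to $\ACal=\{-\ell,\dots,2\ell\}^k$ as follows. For a new point $a$, take the first $i$ with $a_i\notin[0,\ell]$. Set $\sigma(a)=e_i$ if $a_i<0$, and $\sigma(a)=-e_i$ otherwise. Throughout $\ACal$,
\begin{equation}\label{eq:inward}
\sigma(a)=e_i\ \Rightarrow\ a_i\le\ell-1,\qquad\sigma(a)=-e_i\ \Rightarrow\ a_i\ge1.
\end{equation}
Hence neighbors still never have opposite nonzero labels, and there are no new zeros.

Let $h=1/\ell$, $\beta=2^{-k}$ and $\Omega_k=[-1,2]^k$. For $t\in\Omega_k$, define $\Psi(t)\in\br^\ACal$ by
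\[
\Psi_a(t)=\prod_i\max\{0,1-|\ell t_i-a_i|\}.
\]
This is a probability vector supported on the vertices of one cell, and $h\Psi$ is $O(1)$-Lipschitz. For $y$ in the unit ball of $\br^\ACal$, let
\[
g(y)=\sum_{a\in\ACal}\max\{0,y_a-\beta/2\}\,\sigma(a).
\]
Call $a$ \emph{active} for $y$ if $y_a>\beta/2$. Evaluating $g(y)$ requires only the active labels. There are at most $4/\beta^2$ of them, so $g$ is bounded and $O(1)$-Lipschitz. For $k=0$, the set $\ACal$ is one point, with label $0$, and $\Psi=1$.

\begin{lemma}\label{lem:decode}
If $\|y-\Psi(t)\|\le\beta/4$, then some index is active for $y$. If no active index has label $0$, there is a unit vector $d$ with $t+d\in\Omega_k$ and $d^\top g(y)\ge\beta/4$.
\end{lemma}
\begin{proof}
Choose $a$ with $\Psi_a(t)\ge\beta$. Then $y_a-\beta/2\ge\beta/4$, so $a$ is active. Let $d=\sigma(a)$ and suppose that $d\ne0$. Every active $a'$ has $\Psi_{a'}(t)>0$, so $\|a-a'\|_\infty\le1$ and $d^\top\sigma(a')\ge0$. This gives $d^\top g(y)\ge\beta/4$. Finally, $\|\ell t-a\|_\infty<1$ and~\eqref{eq:inward} give $t+d\in\Omega_k$.
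\end{proof}

\paragraph{A three-player game.} Let $\ell\ge2$. Set $r=1$ if $\alpha=0$ and $r=h$ if $\alpha>0$. Put
\[
T=r/h^2=\ell^{2p},\qquad q=\sqrt{1-1/T}.
\]
Let $S$ be an $n'\times n'$ matrix with $\|S\|\le1$. Let $E:\br^\ACal\to\br^{n'}$ be a linear isometry such that $Y=T^{-1/2}(I-qS)^{-1}E$ is also an isometry. We choose this pair below. Note that $\|(I-qS)^{-1}\|\le2T$. Define
\[
y(\xi)=Y^\top\xi/\max\{r,\|\xi\|\}.
\]
This is $Y^\top$ applied to the projection of $\xi/r$ onto the unit ball. The game is as follows, where $L_2,L_3\ge1$ are constants.
\begin{center}
\begin{tabular}{clll}\toprule
Player & Strategy & Cost & Bound by\\ \midrule
1 & $t\in\Omega_k$ & $\frac12\|t-u\|^2-h\,t^\top g(y(\xi))$ & nothing\\[2pt]
2 & $u\in\Omega_k$ & $\frac{L_2}2\|u\|^2$ & $u-t=0$\\[2pt]
3 & $\|s\|\le1,\ \|\xi\|\le2$ & $\frac{L_3}2\big(\|s-2h\Psi(u)\|^2+\frac{h^2}{r^2}\|\xi\|^2\big)$ & $(I-qS)\xi-\sqrt r\,Es=0$\\ \bottomrule
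\end{tabular}
\end{center}
Here $s\in\br^\ACal$ and $\xi\in\br^{n'}$. The constraint of player 3 is equivalent to $\xi=(r/h)Ys$. The only unshared term is $t$ in the constraint of player 2, so the canonical $C$ has rank $k$. For $k=0$, players 1 and 2 are absent.

\begin{lemma}\label{lem:member}
For suitable $L_2,L_3$ depending only on $k$, this game is monotone. It is $\frac12$-strongly monotone when $r=h$. All the bounds in Definition~\ref{def:class} hold with a constant depending only on $k$ in place of $1$.
\end{lemma}
\begin{proof}
Put $\zeta=(s,h\xi/r)$. The map $h\,g(y(\xi))$ is $O(1)$-Lipschitz in $\zeta$. So, for a constant $c_0$, the differences between two profiles satisfy
\[
\Delta x^\top\Delta v\ge\|\Delta t\|^2+L_2\|\Delta u\|^2+L_3\|\Delta\zeta\|^2-c_0\|\Delta t\|(\|\Delta u\|+\|\Delta\zeta\|)-c_0L_3\|\Delta\zeta\|\|\Delta u\|.
\]
Choose $L_3$ large and then $L_2$ large. By Young's inequality, the right side is at least $\frac12(\|\Delta t\|^2+\|\Delta u\|^2+\|\Delta\zeta\|^2)$. This proves both monotonicity claims. Since $h/r\le1$, the map $v$ is bounded and $O(1)$-Lipschitz. The sets and matrices are also $O(1)$ in size.

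Now freeze the constraint of player 2 to $u=t_0$, where $t_0\in\Omega_k$. Take $u=t_0$, $s=h\Psi(u)$ and $\xi=rY\Psi(u)$, and let $t$ be the best response of player 1. Direct substitution shows that~\eqref{eq:frozen} holds with the multipliers $-L_2t_0$ and $-L_3(h/r)^2(I-qS)^{-\top}\xi$. The latter has norm at most $2L_3Th^2/r=2L_3$.
\end{proof}

To treat both criteria at once, call $\bar x$ \emph{$\epsilon$-stable} if it is $\epsilon$-feasible and $(\bar x^\nu-x^\nu)^\top v_\nu(x)\le\epsilon$ for every unilateral deviation $x\in\hat X$ that leaves the residuals of the rows in $\ICal_\nu$ unchanged. An $\epsilon$-solution is $5\epsilon$-stable. An $\epsilon$-KKT point is $\epsilon$-stable, because $v$ is monotone and the multiplier term vanishes on these deviations.

\begin{lemma}\label{lem:sound}
There is $c>0$, depending only on $k$, such that at every $ch^2$-stable profile some index active for $y(\xi)$ has label $0$.
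\end{lemma}
\begin{proof}
Let $\eta=\xi-(r/h)Ys$ and $\Delta=s-h\Psi(u)$. Approximate feasibility gives $\|\eta\|\le2Tch^2=2cr$. Let player 3 move halfway toward $(h\Psi(u),\,rY\Psi(u)+\eta)$. This point lies in her strategy set if $c\le1/2$. The move is $-\frac12(\Delta,(r/h)Y\Delta)$, which preserves her residuals. Stability gives
\[
\frac{L_3}2\Big(\|\Delta\|^2+\frac hr\Delta^\top Y^\top\eta\Big)\le ch^2.
\]
Hence $\|\Delta\|=O(\sqrt c\,h)$, and $\xi/r-Y\Psi(u)=Y\Delta/h+\eta/r$ has norm $O(\sqrt c)$. The point $Y\Psi(u)$ lies in the unit ball, so $\|y(\xi)-\Psi(u)\|=O(\sqrt c)$. Since also $\|u-t\|\le ch^2$, we have $\|y(\xi)-\Psi(t)\|\le\beta/4$ for small $c$.

Suppose that no active label is $0$, and take $d$ from Lemma~\ref{lem:decode}. Let player 1 move to $t+\gamma d$, where $\gamma=\beta h/8$. Stability requires
\[
ch^2\ge-\gamma d^\top\big(t+\gamma d-u-h\,g(y(\xi))\big)\ge\gamma(\gamma-ch^2).
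\]
This is false for small $c$.
\end{proof}

\paragraph{Hiding the labels.} Let $R$ be the right shift on square-summable sequences with entries in $\br^\ACal$. Define the isometries
\[
E_0s=(s,0,0,\dots),\qquad Y_0s=T^{-1/2}(s,qs,q^2s,\dots).
\]
They satisfy $(I-qR)Y_0=T^{-1/2}E_0$. Also $R^\top R=I$ and $R^\top E_0=0$. The next inequality shows that an invariant subspace needs order $T$ dimensions for each vector $Y_0e_a$ with which it correlates.

\begin{lemma}\label{lem:trace}
Let $\VCal$ be a finite-dimensional space of finitely supported sequences with $R^\top\VCal\subset\VCal$. Then
\[
\sum_{a\in\ACal}\|\Pi_\VCal Y_0e_a\|^2\le\frac{\dim\VCal}T.
\]
\end{lemma}
\begin{proof}
The restriction $\Lambda$ of $R^\top$ to $\VCal$ is nilpotent. For $\zeta\in\VCal$, let $w=(I-q\Lambda)^{-1}\zeta$. Then
\[
T\|Y_0^\top\zeta\|^2=\|E_0^\top w\|^2=\|w\|^2-\|\Lambda w\|^2\le\|w\|^2-\|w-\zeta\|^2=2w^\top\zeta-\|\zeta\|^2,
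\]
where we used $w-\zeta=q\Lambda w$. Sum over an orthonormal basis of $\VCal$. The left side becomes $T\sum_a\|\Pi_\VCal Y_0e_a\|^2$. The right side becomes $2\operatorname{tr}\big((I-q\Lambda)^{-1}\big)-\dim\VCal$, which equals $\dim\VCal$ by nilpotency.
\end{proof}

Fix a budget of $Q$ calls. Let $\HCal$ be spanned by the range of $Y_0$ and the sequences supported on the first $Q+1$ positions. Let $R_0=\Pi_\HCal R|_\HCal$. Then $\|R_0\|\le1$ and $(I-qR_0)Y_0=T^{-1/2}E_0$. On sequences supported on the first $Q$ positions, $R_0$ and $R_0^\top$ agree with $R$ and $R^\top$.

For a large integer $D$, put $n'=D\dim\HCal$. Let $O:\HCal\otimes\br^D\to\br^{n'}$ be a uniformly random isometry, and set
\[
S=O(R_0\otimes I)O^\top,\qquad Es=O(E_0s\otimes e_1).
\]
Then $Ys=O(Y_0s\otimes e_1)$, so $Y$ is an isometry as required. The data given to the algorithm in advance depend on neither $O$ nor $\sigma$.

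\begin{lemma}\label{lem:hide}
Let $D$ be large enough in terms of $Q$, $\ell$ and $k$. For every $\sigma$ and every algorithm making $Q$ calls, with probability at least $5/6$, at most $32Q/(\beta^2T)$ distinct indices are active at the queried points.
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm. In call $i$, let $(s_i,\xi_i)$ be the strategy of player 3 and let $\lambda_i$ be the multiplier of her constraint. Given the query and $\sigma$, the answer is determined by $\xi_i'=O^\top\xi_i$, by $\lambda_i'=O^\top\lambda_i$, and by the images under $O$ of
\[
(R_0\otimes I)\xi_i',\qquad(R_0^\top\otimes I)\lambda_i',\qquad E_0s_i\otimes e_1.
\]
Let $\KCal_i\subset\HCal\otimes\br^D$ be the span of these five vectors over the first $i$ calls, with $\KCal_0=\{0\}$.

Reveal the five pairs of a vector and its image one at a time. In each pair, one member is determined by what was revealed earlier. So $O$ remains conditionally uniform among the isometries that agree with the revealed pairs. It follows that the component of $\xi_i'$ orthogonal to the current span is either zero or has a uniformly random direction in the orthogonal complement. The same holds for $\lambda_i'$. As in~\cite[Lemma~4]{Sha}, we may generate these directions by projecting independent standard Gaussian vectors $G_1,\dots,G_{2Q}\in\HCal\otimes\br^D$ onto the complements. Then
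\begin{equation}\label{eq:gauss}
\xi_i',\lambda_i'\in\KCal_{i-1}+\operatorname{span}\{G_{2i-1},G_{2i}\}.
\end{equation}

View each $G_j$ as a matrix with $\dim\HCal$ rows in $\br^D$. All these rows span a uniformly random subspace of dimension $2Q\dim\HCal$. The expected squared projection of $e_1$ onto it is $2Q\dim\HCal/D$. For large $D$, Markov's inequality therefore gives, with probability at least $5/6$, a unit vector $e$ that is orthogonal to all the rows and satisfies $\|e-e_1\|\le\beta/4$. We work on this event.

Define the linear contraction $\pi:\HCal\otimes\br^D\to\HCal$ by $\pi(\zeta\otimes w)=(e^\top w)\zeta$. It annihilates every $G_j$, and it satisfies $\pi(R_0\otimes I)=R_0\pi$ and $\pi(R_0^\top\otimes I)=R_0^\top\pi$. Let $\VCal_i=\pi\KCal_i$. By~\eqref{eq:gauss}, $\VCal_i$ arises from $\VCal_{i-1}$ by adjoining a multiple of $E_0s_i$ and vectors $R_0\zeta$, $R_0^\top\zeta'$ with $\zeta,\zeta'\in\VCal_{i-1}$. Using $R^\top R=I$ and $R^\top E_0=0$, induction shows that $\VCal_i$ is supported on the first $i$ positions, is $R^\top$-invariant and has dimension at most $2i$.

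If $a$ is active in some call, there is $\zeta\in\KCal_Q$ with $\|\zeta\|\le1$ and $(Y_0e_a\otimes e_1)^\top\zeta>\beta/2$. Replacing $e_1$ by $e$ gives $(Y_0e_a)^\top\pi\zeta>\beta/4$. Hence $\|\Pi_{\VCal_Q}Y_0e_a\|>\beta/4$. By Lemma~\ref{lem:trace}, at most $32Q/(\beta^2T)$ indices have this property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The bound $\epsilon^{-\gsol}$ for both criteria.} By Lemma~\ref{lem:member} and Remark~\ref{rem:scale}, rescaling by a constant $L$ puts the three-player game in $\GCal_k(\alpha)$, provided that $\alpha\le1/(2L)$. An $\epsilon$-solution or $\epsilon$-KKT point of the rescaled game gives a $5L^3\epsilon$-stable profile of the original one. Choose $\ell=\Theta(\epsilon^{-1/2})$ with $5L^3\epsilon\le ch^2$, where $c$ is from Lemma~\ref{lem:sound}. At the price of one extra call, assume that the algorithm queries its output.

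Given query access to $\sigma$, draw $O$ and simulate the algorithm. Read a label only when it first becomes active, and abort if more than $32Q/(\beta^2T)$ labels are needed. By Lemmas~\ref{lem:sound} and~\ref{lem:hide}, the simulation reads a zero label with probability at least $2/3-1/6=1/2$. For $k\ge2$, Proposition~\ref{prop:CT} gives $Q=\Omega(T\ell^{k-1})$. For $k\le1$, at least one label must be read, so $Q=\Omega(T)$. Since $T=\ell^{2p}$, in both cases $Q=\Omega(\epsilon^{-\gsol})$.

\paragraph{The bound $\epsilon^{-(k-1)}$ for KKT points.} Let $k\ge2$. Delete player 3, and replace $y(\xi)$ by $\Psi(u)$ in the cost of player 1. Then
\[
v(t,u)=\big(t-u-h\,g(\Psi(u)),\ L_2u\big).
\]
This map is bounded and $O(1)$-Lipschitz, and it is $\frac12$-strongly monotone for a large constant $L_2$. The multiplier of the frozen constraint is again $-L_2t_0$. After a constant rescaling, the game lies in $\GCal_k(\alpha)$ for all $\alpha\le\alpha_k$, if $\alpha_k$ is small enough.

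Consider a $c'h$-KKT point of the unscaled game, for a small constant $c'$. It has $\|u-t\|\le c'h$, so $\|\Psi(u)-\Psi(t)\|\le\beta/4$. Suppose that no index active for $\Psi(u)$ has label $0$, and take $d$ from Lemma~\ref{lem:decode}. Player 1 has no multiplier, so her stationarity condition at $t+d$ gives
\[
c'h\ge-d^\top v_1(t,u)\ge\beta h/4-c'h.
\]
This is false for $c'<\beta/8$. So some active label is zero.

Each oracle call needs at most $2^k$ labels, and so does the inspection of the output. Taking $\ell=\Theta(1/\epsilon)$ in Proposition~\ref{prop:CT} gives $Q=\Omega(\epsilon^{-(k-1)})$. Together with the first bound, this yields $Q=\Omega(\epsilon^{-\gkkt})$. \qed

\end{document}
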